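# WORST-CASE LAST-ITERATE RATES OF STOCHASTIC QUASI-SUBGRADIENT METHODS WITH SEPARABLE BREGMAN PROJECTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic quasi-subgradient method with Bregman projection has known convergence rates for consistent, Hölder continuous quasi-convex feasibility problems that satisfy an error bound. We ask how nearly feasible its last iterate is when no error bound is assumed. For every separable, strongly convex Legendre kernel on $\mathbb R^n$, we prove that the expected squared residual of the $N$-th iterate is $O(N^{-\alpha})$, uniformly over problems with bounded parameters, where $\alpha>0$ depends only on $n$. The best such exponent is $2^{-\Theta(n)}$ for the Euclidean kernel. For kernels that are finite at a boundary point, such as the Fermi–Dirac entropy and the Hellinger kernel, it is doubly exponentially small: it lies between $2^{-2^{O(n\log n)}}$ and $2^{-2^{\Omega(n)}}$. The worst-case examples have two Lipschitz constraints, depend on $N$, and use an adversarial choice of quasi-subgradients.

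**Keywords.** Bregman distance; Last iterate; Quasi-convex programming; Stochastic feasibility problem; Worst-case analysis.

## 1. Introduction

Consider closed convex sets $C,V\subseteq\mathbb R^n$ and quasi-convex functions $f_i:\mathbb R^n\to\mathbb R$, indexed by a possibly infinite set $I$. The stochastic quasi-convex feasibility problem (SQFP) asks for a point satisfying
$$x\in C\cap V\quad\text{and}\quad f_i(x)\le0\quad(i\in I),\tag{1.1}$$
when the constraints are accessed by random sampling.

Randomized subgradient methods for convex inequalities were studied by Polyak [12] and Nedić [10]. Quasi-subgradient methods were developed in [4, 6] for finitely many quasi-convex inequalities and in [9] for the SQFP. Hu, Li, Yang and Yu [7] replaced the Euclidean projection by a Bregman projection and obtained linear and sublinear rates under a Hölder-type error bound. A general framework for rates under error bounds is given in [17].

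Less is known without an error bound. The basic inequality of [7] shows that the expected squared residuals are summable. This gives the dimension-free rate $O(1/N)$ for a randomly chosen iterate, but no uniform rate for the last one. Related results without error bounds concern ergodic rates [18], the time needed to reach a good iterate [13], or fluctuation bounds [11].

Last-iterate estimates are available under convexity. For random Euclidean projections, where each $f_i$ is a distance function, Schliserman and Koren [15] proved the dimension-free rate $O(N^{-1}\log^3N)$. For the deterministic subgradient method on one convex Lipschitz function, Beretta, Cesari, Colomboni and Paudice [3] showed that a fixed dimension affects the constant but not the exponent of $N$. For stochastic variational inequalities, Azizian et al. [2] related the last-iterate exponent to the local geometry of the kernel at a solution. None of these results covers (1.1), where the update need not be nonexpansive and the residual need not be quasi-convex.

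This paper asks whether the last iterate of the method in [7] has a uniform rate without an error bound, and how the answer depends on the kernel. We consider consistent problems with Hölder continuous constraints, and separable, strongly convex Legendre kernels. Let $\alpha_n$ be the best uniform decay exponent of the expected squared residual (Definition 3.1). Theorems 4.1 and 5.2 show that $\alpha_n>0$ for every such kernel and that, as $n\to\infty$,
$$\begin{aligned}
\log(1/\alpha_n)&=\Theta(n)&&\text{for the Euclidean kernel},\\
2^{\Omega(n)}\le\log(1/\alpha_n)&\le2^{O(n\log n)}&&\text{for every kernel that is finite at a boundary point}.
\end{aligned}$$
Thus the dimension-free rate of [15] does not extend to quasi-subgradient steps. Moreover, in high dimension the standard entropy kernels have a far smaller worst-case exponent than the Euclidean kernel. The worst case is taken over problems that may depend on $N$ and over all quasi-subgradients that the algorithm permits.

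Section 2 collects preliminary facts, and Section 3 states the method and the assumptions. Section 4 proves the convergence rates. Section 5 constructs the worst-case examples.

## 2. Notations and Preliminary Results

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb S$ for the unit sphere, $e_t$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $a^+:=\max\{a,0\}$. Scalar functions act on vectors coordinatewise.

### 2.1. Quasi-subdifferential

The quasi-subdifferential of a quasi-convex function $f$ is
$$\partial^Qf(x):=\{g:\langle g,y-x\rangle\le0\text{ whenever }f(y)<f(x)\}.$$
The next lemma is a version of a standard estimate (see [8] and [7, Lemma 2.1]) in which the comparison point may be infeasible.

**Lemma 2.1.** *Let $0<\beta\le\gamma\le1$ and $L>0$. Let $f$ be quasi-convex with $|f(x)-f(y)|\le L\|x-y\|^\gamma$ on $\mathbb R^n$. Put $h:=(f^+/L)^{1/\gamma}$ and $\kappa:=(1-2^{-\beta})^{-1/\beta}$. For all $x,y\in\mathbb R^n$ and $g\in\partial^Qf(x)\cap\mathbb S$:*

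(i) $h(x)\le\kappa\max\{h(y),\|x-y\|\}$;

(ii) *if $h(x)>0=h(y)$, then $\langle g,x-y\rangle\ge h(x)$;*

(iii) *if $h(x)>\kappa h(y)$, then $\langle g,x-y\rangle\ge h(x)/2$.*

*Proof.* Assertion (i) follows from $h(x)^\gamma\le h(y)^\gamma+\|x-y\|^\gamma$ and $\kappa\ge2^{1/\gamma}$.

Suppose that $h(x)>h(y)$ and $0\le s<(h(x)^\gamma-h(y)^\gamma)^{1/\gamma}$. Then $f(y+sg)<f(x)$, so $\langle g,x-y\rangle\ge s$. Hence
$$\langle g,x-y\rangle\ge(h(x)^\gamma-h(y)^\gamma)^{1/\gamma}.$$
This gives (ii). It also gives (iii), because $(1-\kappa^{-\gamma})^{1/\gamma}\ge(1-\kappa^{-\beta})^{1/\beta}=1/2$. □

### 2.2. Bregman distance

Throughout, a *kernel* is a lower semicontinuous, $\sigma$-strongly convex function $\theta:\mathbb R\to\mathbb R\cup\{+\infty\}$, with $\sigma>0$, such that:

(a) the closure $J$ of $\operatorname{dom}\theta$ has nonempty interior, and $\theta$ is differentiable on $\operatorname{int}J$;

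(b) $|\theta'(t)|\to\infty$ as $t$ approaches a finite endpoint of $J$.

Then $\theta':\operatorname{int}J\to\mathbb R$ is an increasing homeomorphism, and its inverse $\psi$ is $(1/\sigma)$-Lipschitz. Put $C:=J^n$, $\varphi(x):=\sum_t\theta(x_t)$, and
$$D_\theta(a,b):=\theta(a)-\theta(b)-\theta'(b)(a-b),\qquad D(x,y):=\sum_tD_\theta(x_t,y_t).$$
We have $D(x,y)\ge\frac\sigma2\|x-y\|^2$. The three point identity [5] reads
$$D_\theta(a,c)=D_\theta(a,b)+D_\theta(b,c)+(b-a)(\theta'(c)-\theta'(b)).$$
In particular,
$$D_\theta(a,c)\ge D_\theta(a,b)+D_\theta(b,c)\quad\text{if $b$ lies between $a$ and $c$}.\tag{2.1}$$
We call $\theta$ a *boundary kernel* if it is finite at some finite endpoint of $J$.

**Example 2.1.** The energy $\theta(t)=t^2/2$ is the Euclidean kernel. The Fermi–Dirac entropy $t\log t+(1-t)\log(1-t)$ and the Hellinger kernel $-\sqrt{1-t^2}$ are boundary kernels. So are $t\log t$ and $-t^p$ with $0<p<1$, once they are continued beyond $t=1$ by their quadratic Taylor polynomials at $1$. This continuation does not affect the method below when $V\subseteq[0,1]^n$.

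For $x\in V\cap\operatorname{int}C$, the Bregman projection
$$\mathscr P_V(G,x):=\arg\min_{y\in V}\{\langle G,y\rangle+D(y,x)\}$$
is a single point $x'\in V\cap\operatorname{int}C$; see [7, Section 2.2]. Its optimality condition and the three point identity give, for $y\in V\cap\operatorname{dom}\varphi$,
$$\begin{aligned}D(y,x')&\le D(y,x)-D(x',x)+\langle G,y-x'\rangle\\&\le D(y,x)-\langle G,x-y\rangle+\frac{\|G\|^2}{2\sigma}.\end{aligned}\tag{2.2}$$
If $V=\mathbb R^n$, then $\theta'(x')=\theta'(x)-G$.

## 3. Stochastic Quasi-subgradient Method with Bregman Projection

Fix parameters $\beta,\mu\in(0,1]$, $\underline v\in(0,\sigma]$ and $\Delta>0$.

### 3.1. Stochastic quasi-convex feasibility problem

**Assumption 3.1.** Each $f_i$ is quasi-convex and Hölder continuous on $\mathbb R^n$, of order $\beta_i\in[\beta,1]$ and with modulus $L_i>0$. The initial point $x_1$ lies in $V\cap\operatorname{int}C$, and (1.1) has a solution $z$ with $D(z,x_1)\le\Delta$.

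A *random control* is a sequence $\{I_k\}$ of independent, identically distributed, nonempty finite subsets of $I$. Define
$$h_i(x):=\Big(\frac{f_i^+(x)}{L_i}\Big)^{1/\beta_i},\qquad\mathcal R(x):=\mathbb E\sum_{i\in I_1}h_i(x)^2.$$
The function $\mathcal R$ is the *squared residual*. When $L_i=\beta_i=1$ and one index is sampled, it is the mean squared violation of a fresh random constraint. All quantities below are assumed measurable.

### 3.2. The method and its last-iterate exponent

The following is [7, Algorithm 3.1] with the weight condition of [7, Assumption 4.1]. We also allow $v_k=\sigma$.

**Algorithm 3.1.** *Fix stepsizes $v_k\in[\underline v,\sigma]$. At step $k$, draw $I_k$. Using only $I_1,\dots,I_k$, choose weights $\lambda_{k,i}\ge\mu$ with sum one and vectors $g_{k,i}\in\partial^Qf_i(x_k)\cap\mathbb S$, for $i\in I_k$. Set*
$$x_{k+1}:=\mathscr P_V\Big(v_k\sum_{i\in I_k}\lambda_{k,i}h_i(x_k)g_{k,i},\ x_k\Big).$$

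The weight condition forces $|I_k|\le1/\mu$. Lemma 2.1(i) therefore gives
$$\mathcal R(x)\le\kappa^2\big(\mathcal R(y)+\mu^{-1}\|x-y\|^2\big).\tag{3.1}$$

**Definition 3.1.** The *last-iterate exponent* $\alpha_n(\theta)$ is the supremum of all $\alpha\ge0$ for which there is a constant $c$ such that
$$\mathbb E\mathcal R(x_N)\le cN^{-\alpha}$$
for every $N\ge1$, every problem in $\mathbb R^n$ satisfying Assumption 3.1, and every run of Algorithm 3.1.

Our bounds on $\alpha_n(\theta)$ hold for all values of the four fixed parameters.

## 4. Convergence Analysis

As in [16], we use earlier iterates as comparison points. As in [3], we bound by geometry the number of such points that can matter. Here, however, an earlier iterate can be used only for a limited time, and convex combinations of iterates are not used.

### 4.1. Basic inequality

Put $r:=\sqrt{2\Delta/\sigma}$ and $B:=2\Delta/(\underline v\mu)$.

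**Lemma 4.1.** *Under Assumption 3.1, the iterates of Algorithm 3.1 satisfy:*

(i) $\sum_{k\ge1}\mathbb E\mathcal R(x_k)\le B$;

(ii) *for $j\le k$, there is a random variable $\varepsilon_{j,k}\ge0$ with*
$$D(x_j,x_{k+1})\le D(x_j,x_k)+\varepsilon_{j,k},\qquad\mathbb E\varepsilon_{j,k}\le3\sigma\kappa r\sqrt{\mathbb E\mathcal R(x_j)}.$$

*Proof.* By (2.2), the convexity of $\|\cdot\|^2$ and $v_k\le\sigma$, every $y\in V\cap\operatorname{dom}\varphi$ satisfies
$$D(y,x_{k+1})\le D(y,x_k)+v_k\sum_{i\in I_k}\lambda_{k,i}h_i(x_k)\Big(\frac{h_i(x_k)}2-\langle g_{k,i},x_k-y\rangle\Big).\tag{4.1}$$
For $y=z$, Lemma 2.1(ii) yields
$$D(z,x_{k+1})\le D(z,x_k)-\frac{\underline v\mu}2\sum_{i\in I_k}h_i(x_k)^2.\tag{4.2}$$
Since $I_k$ is independent of $x_k$, taking expectations and summing proves (i). Inequality (4.2) and the Hölder condition also give $h_i(x_k)\le\|x_k-z\|\le r$.

Now take $y=x_j$ in (4.1). By Lemma 2.1(iii), a summand can be positive only if $h_i(x_k)\le\kappa h_i(x_j)$. Its last factor is at most $r/2+2r$. Hence we may take
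$$\varepsilon_{j,k}:=3\sigma\kappa r\Big(\sum_{i\in I_k}h_i(x_j)^2\Big)^{1/2}.$$
The bound on its mean follows from Jensen's inequality and the independence of $I_k$ and $x_j$. □

### 4.2. Fejér chains

**Definition 4.1.** Let $\delta\ge0$. Points $y_1,\dots,y_M\in\operatorname{int}C$ form a *$\delta$-chain* if
$$D(y_j,y_m)\le D(y_j,y_l)+\delta\quad\text{for all }j<l<m.$$
We say that $M$ is a *collapse length* if, for every $\delta\ge0$, every $\delta$-chain of length $M$ has indices $j<l$ with $D(y_j,y_l)\le M\delta$.

Any integer larger than a collapse length is again a collapse length.

**Lemma 4.2.** *For the energy on $\mathbb R^n$, $M=10^4n$ is a collapse length.*

*Proof.* Put $\epsilon:=2\delta$, and suppose that $\|y_j-y_l\|^2>M\epsilon$ for all $j<l$. Translate so that $y_M=0$. For $j<M$, let $d_j:=\|y_{j+1}-y_j\|$ and $\nu_j:=(y_{j+1}-y_j)/d_j$. We show that the unit vectors $\nu_j$ are too close to orthogonal to fit in $\mathbb R^n$.

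The chain condition gives $\|y_l-y_j\|^2\le2d_j^2$ for $l>j$. Thus $\|y_j\|^2\le2d_j^2$ and $d_{j+1}\le3d_j$. It also gives
$$A_{ij}:=\|y_j-y_i\|^2-\|y_j-y_{i+1}\|^2+\epsilon\ge0\qquad(j<i<M).$$
We claim that
$$\sum_{j<i<M}(A_{ij}/d_i)^2\le1200\,d_j^2.\tag{4.3}$$

Fix $j\le M-2$. Let $i_1:=j+1$, and let $i_{s+1}$ be the first index $i\in(i_s,M)$ with $d_i<d_{i_s}/2$, as long as one exists. These indices split $\{j+1,\dots,M-1\}$ into consecutive groups, with group $s$ starting at $i_s$. Moreover, $\sum_sd_{i_s}^2\le\frac43d_{j+1}^2\le12d_j^2$.

Put $p_s:=y_{i_s}/d_{i_s}$ and $c_s:=\langle-y_j,p_s\rangle^+$. For $s<s'$, the chain condition for $i_s<i_{s'}<M$ gives
$$2\langle y_{i_s},y_{i_{s'}}\rangle\le\|y_{i_{s'}}\|^2+\epsilon\le3d_{i_{s'}}^2.$$
Hence $\langle p_s,p_{s'}\rangle\le2\cdot2^{-|s-s'|}$ for all $s,s'$. Since $c_s\ge0$, it follows that $\|\sum_sc_sp_s\|^2\le6\sum_sc_s^2$. Applying the Cauchy–Schwarz inequality to $\sum_sc_s^2=\langle-y_j,\sum_sc_sp_s\rangle$, we obtain $\sum_sc_s^2\le12d_j^2$.

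By telescoping,
$$\sum_{i=i_s}^{M-1}A_{ij}\le\|y_j-y_{i_s}\|^2-\|y_j\|^2+M\epsilon\le3d_{i_s}^2+2c_sd_{i_s}.$$
In group $s$ we have $d_i\ge d_{i_s}/2$, so the nonnegative numbers $A_{ij}/d_i$ of that group sum to at most $6d_{i_s}+4c_s$. The left side of (4.3) is therefore at most $\sum_s(6d_{i_s}+4c_s)^2\le1200d_j^2$, as claimed.

For $i\ge j+2$ we have $2d_id_j\langle\nu_i,\nu_j\rangle=A_{i,j+1}-A_{ij}$. By (4.3) and $d_{j+1}\le3d_j$,
$$\sum_{i\ge j+2}\langle\nu_i,\nu_j\rangle^2\le4800.$$
The Gram matrix $H$ of $\nu_1,\dots,\nu_{M-1}$ has rank at most $n$. Consequently,
$$(M-1)^2=(\operatorname{tr}H)^2\le n\operatorname{tr}(H^2)\le9603\,n(M-1),$$
which is false for $M=10^4n$. □

For a general kernel, we find a monotone coordinate and remove it. The determinant estimate in Step 1 is the elliptical potential argument used for linear bandits [1, 14].

**Lemma 4.3.** *For every kernel, $(15n)^{3n}$ is a collapse length on $\mathbb R^n$.*

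*Proof.* Let $M_0:=2$ and $M_n:=1600n^3M_{n-1}$, so that $M_n\le(15n)^{3n}$ for $n\ge1$. We show by induction that $M_n$ is a collapse length. The case $n=0$ is trivial.

Suppose that a $\delta$-chain of length $M_n$ in $\mathbb R^n$ has $D(y_j,y_l)>M_n\delta$ for all $j<l$. Split it into $4nM_{n-1}$ consecutive blocks of length $P:=400n^2$.

*Step 1. Each block has a point $y$ and a coordinate $t$ such that, in coordinate $t$, the points of all later blocks are all strictly above $y$ or all strictly below $y$.*

Suppose that this fails for some block, and relabel its points $y_1,\dots,y_P$. Put $d_j:=D(y_j,y_{j+1})$ for $j<P$. For any $j<P$, $i\le P$ and $t$, some point $y_m$ of a later block has $y_{i,t}$ between $y_{j,t}$ and $y_{m,t}$. By (2.1),
$$D_\theta(y_{j,t},y_{i,t})\le D(y_j,y_m)\le2d_j.$$
Thus $D(y_j,y_i)\le2nd_j$. Define
$$a_{ij}:=\frac{D(y_j,y_i)-D(y_j,y_{i+1})}{d_j}\qquad(1\le i,j<P).$$
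Then $|a_{ij}|\le2n$ and $a_{jj}=-1$. The matrix $(a_{ij})$ has rank at most $n+1$, because $D(\cdot,y_i)-D(\cdot,y_{i+1})$ is affine. For $i>j$ we have $a_{ij}\ge-1/P$, and telescoping gives $\sum_{i>j}a_{ij}\le1$. Hence $\sum_{i>j}|a_{ij}|\le3$.

Let $u_i\in\mathbb R^{P-1}$ be the $i$-th row, and put $W_j:=\mathrm{Id}+\sum_{i\ge j}u_iu_i^\top$. By the Cauchy–Schwarz inequality,
$$1=\langle u_j,e_j\rangle^2\le(u_j^\top W_{j+1}^{-1}u_j)(e_j^\top W_{j+1}e_j)\le10\,u_j^\top W_{j+1}^{-1}u_j.$$
Therefore $\det W_j=(1+u_j^\top W_{j+1}^{-1}u_j)\det W_{j+1}\ge1.1\det W_{j+1}$.

On the other hand, at most $n+1$ eigenvalues of $W_1$ differ from one, and each is at most $(2nP)^2$. So
$$1.1^{P-1}\le(2nP)^{2n+2}.$$
The natural logarithm of the left side is at least $38n^2$, while that of the right side is at most $28n^2$. This contradiction proves Step 1.

*Step 2. Removing a coordinate.* Take one point from each block as in Step 1. At least $2M_{n-1}$ of them share the same coordinate $t$ and the same side, so they form a subchain that is monotone in coordinate $t$. Let $D'$ be the Bregman distance in the other $n-1$ coordinates. For $j<l<m$ in this subchain, (2.1) and the chain condition give
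$$D'(y_j,y_m)+D_\theta(y_{l,t},y_{m,t})\le D'(y_j,y_l)+\delta.\tag{4.4}$$
In particular, deleting coordinate $t$ leaves a $\delta$-chain.

Call a pair $j<l$ of the subchain *close* if $D'(y_j,y_l)\le M_{n-1}\delta$. By induction, any $M_{n-1}$ indices contain a close pair. Hence fewer than $M_{n-1}$ indices fail to be the second member of a close pair, and the remaining indices contain a close pair $(l,m)$. Choose $j$ such that $(j,l)$ is close. Then (4.4) gives
$$D(y_l,y_m)\le D'(y_l,y_m)+D'(y_j,y_l)+\delta\le(2M_{n-1}+1)\delta\le M_n\delta,$$
a contradiction. □

### 4.3. Convergence rate analysis

**Theorem 4.1.** *Suppose that Assumption 3.1 holds, and let $\{x_k\}$ be generated by Algorithm 3.1. Put $M:=10^4n$ for the energy and $M:=(15n)^{3n}$ for any other kernel. Then*
$$\mathbb E\mathcal R(x_N)\le c\,M^2N^{-2^{-M-1}}\quad\text{for all }N\ge1,$$
*where $c$ depends only on $\sigma,\beta,\mu,\underline v$ and $\Delta$.*

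*Proof.* Let $\tau:=\lfloor N^{2^{-M-1}}\rfloor$. It suffices to prove a bound of the form $cM^2/\tau$. For $\tau=1$, this follows from Lemma 4.1(i), so let $\tau\ge2$.

Define $T_M:=\tau$ and $T_j:=\tau^2T_{j+1}^2$ for $j<M$. Then
$$2T_1\le\tau^2T_1=\tau^{3\cdot2^{M-1}}\le N.$$
By Lemma 4.1(i), there are deterministic integers $k_j\in(N-2T_j,N-T_j]$ such that $y_j:=x_{k_j}$ satisfies $\mathbb E\mathcal R(y_j)\le B/T_j$. Since $T_j\ge2T_{j+1}$, we have $k_1<\dots<k_M<N$.

Put
$$\delta:=\sum_{j=1}^{M-1}\sum_{k=k_{j+1}}^{N-1}\varepsilon_{k_j,k}.$$
Lemma 4.1(ii) gives
$$\mathbb E\delta\le\sum_{j<M}2T_{j+1}\cdot3\sigma\kappa r\sqrt{B/T_j}\le\frac{6M\sigma\kappa r\sqrt B}{\tau}.\tag{4.5}$$
It also gives, on every sample path,
$$D(y_j,x_{k'})\le D(y_j,x_k)+\delta\qquad(j<M,\ k_{j+1}\le k\le k'\le N).\tag{4.6}$$

Thus $y_1,\dots,y_M$ is a $\delta$-chain. By Lemma 4.2 or 4.3, there are indices $j<l$, depending on the sample path, with $D(y_j,y_l)\le M\delta$. Then (4.6) yields $D(y_j,x_N)\le(M+1)\delta$. By (3.1) and strong convexity,
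$$\mathcal R(x_N)\le\kappa^2\Big(\sum_{i=1}^M\mathcal R(y_i)+\frac{2(M+1)}{\sigma\mu}\delta\Big).$$
Take expectations, and use (4.5) together with $\mathbb E\mathcal R(y_i)\le B/\tau$. □

**Remark 4.1.** (i) In contrast to [7, Theorem 4.3], no error bound is used, and the estimate concerns the residual rather than the distance to the solution set. It requires no Lipschitz continuity of $\nabla\varphi$ and allows all solutions to lie on the boundary of $C$.

(ii) If $\sup_iL_i<\infty$, the violation appearing in the error bound of [7] also decays polynomially. Indeed, $f_i^+(x_N)\le L_i(1+r)h_i(x_N)^\beta$, so Hölder's inequality gives
$$\mathbb E\sum_{i\in I_N}f_i^+(x_N)=O\big((\mathbb E\mathcal R(x_N))^{\beta/2}\big).$$

## 5. Worst-Case Analysis

The proof of Theorem 4.1 loses a square root at each link of the chain. We now show that repeated losses of this kind do occur.

A constraint with violation $a'$ can spend its steps zig-zagging across a thin valley, producing a drift of only $O(a'^2)$. A constraint with violation $a\asymp a'^2$ can therefore carry the iterate into a region where the first constraint is violated. The two constraints then exchange roles, and the violation grows again.

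### 5.1. Relays

**Definition 5.1.** A *relay of length $m$* in $\mathbb R^d$ consists of points $\xi_0,\dots,\xi_m\in\mathbb R^d$, a point $z\in(\operatorname{dom}\theta)^d$ with $D(z,\psi(\xi_0))\le\Delta$, and affine functions $\ell_1,\dots,\ell_m$. With $\Gamma_j:=\psi([\xi_{j-1},\xi_j])$, we require for each $j$ that:

(a) $\nabla\ell_j$ is a positive multiple of $\xi_{j-1}-\xi_j\ne0$;

(b) $\ell_j>0$ on $\Gamma_j$;

(c) $\ell_j<0$ on $\{z\}\cup\Gamma_1\cup\dots\cup\Gamma_{j-2}$.

A relay extends to any higher dimension by appending constant coordinates.

**Theorem 5.1.** *Suppose that there is a relay of length $m\ge2$ in $\mathbb R^{n-1}$. Fix admissible stepsizes and weights, and any random control on $I=\{1,2\}$ with $p:=\min_i\Pr(i\in I_1)>0$. Then there is $c>0$ with the following property. For all large $N$, there are a problem satisfying Assumption 3.1, with $V=\mathbb R^n$ and $L_i=\beta_i=1$, and a choice of quasi-subgradients in Algorithm 3.1, such that*
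$$\Pr\big(\mathcal R(x_N)\ge cN^{-2^{2-m}}\big)\ge\tfrac12.$$

*Proof.* *Step 1. Parameters.* By compactness, after multiplying the $\ell_j$ by positive constants, there is $\epsilon>0$ such that
$$\operatorname{dist}(\xi,[\xi_{j-1},\xi_j])\le\epsilon\ \Longrightarrow\ \ell_j(\psi(\xi))\ge1\ \text{ and }\ \ell_i(\psi(\xi))\le-1\ \ (i\ge j+2).\tag{5.1}$$
Put
$$A:=\max_j\|\nabla\ell_j\|,\qquad Q:=1+\frac{2\max_j\|\xi_j-\xi_{j-1}\|}{p\underline v\mu},\qquad\eta:=\frac{\epsilon}{8mQ\sigma A},$$
and define $a_1:=2Q/N$ and $a_{j+1}:=\sqrt{\eta a_j}$. As $N\to\infty$, both $a_j$ and $a_j/a_{j+1}$ tend to zero.

Divide the first $N-1$ steps into consecutive stages $1,\dots,m-1$. Stage $j\ge2$ has $T_j:=\lceil Q/a_j\rceil$ steps, and stage $1$ has the remaining $T_1=N-o(N)$ steps. For large $N$,
$$a_1<\dots<a_m,\qquad a_mA\le\tfrac12,\qquad m\sigma a_m\le\tfrac\epsilon2,\qquad Q\le a_jT_j\le2Q.\tag{5.2}$$

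*Step 2. The constraints.* Write $x=(u,w)\in\mathbb R^{n-1}\times\mathbb R$, and fix $w_0\in\operatorname{int}J$. Define
$$H_j(u,w):=a_j\ell_j(u)+\tfrac12|w-w_0|,\qquad F_j:=\min\{a_j,H_j\},$$
$$f_1:=\max_{j\text{ odd}}F_j,\qquad f_2:=\max_{j\text{ even}}F_j.$$
Each $H_j$ is convex and $1$-Lipschitz. Hence $F_j$, $f_1$ and $f_2$ are quasi-convex and $1$-Lipschitz. The point $(z,w_0)$ is feasible, so Assumption 3.1 holds with $x_1:=(\psi(\xi_0),w_0)$.

If $F_j(y)<F_j(x)$, then $H_j(y)<\min\{a_j,H_j(x)\}$. Therefore $\partial^QF_j(x)$ contains the following unit vectors:

- The *idle vector*, obtained by normalizing the subgradient $(a_j\nabla\ell_j,\pm\frac12)$ of $H_j$. The sign is $+$ exactly when $w\ge w_0$. Its $u$-part has norm at most $2a_jA$.
- The *driving vector* $(\nabla\ell_j/\|\nabla\ell_j\|,0)$, provided that $\ell_j(u)\ge1$.

If $F_j$ attains the maximum defining $f_i(x)$, then $\partial^QF_j(x)\subseteq\partial^Qf_i(x)$.

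*Step 3. The selection rule.* During stage $j$, call the constraint containing $F_j$ the *driver*. When the driver is sampled, use the driving vector of $F_j$ if two conditions hold: this vector is a quasi-subgradient of the driver, and the driving vectors have so far moved $\xi:=\theta'(u)$ by less than $\|\xi_j-\xi_{j-1}\|$ in this stage. In every other case, and for the other constraint, use the idle vector of the first piece attaining the maximum. This rule is admissible on every sample path.

Let $E$ be the event that, in every stage $j$, the driver is sampled at least $pT_j/2$ times. Since $T_j\to\infty$, we have $\Pr(E)\ge1/2$ for large $N$.

*Step 4. The trajectory on $E$.* We prove by induction over the steps that, throughout stage $j$,
$$\operatorname{dist}(\xi,[\xi_{j-1},\xi_j])\le\epsilon,\qquad|w-w_0|\le a_{j+1},\tag{5.3}$$
and that $\|\xi-\xi_j\|\le\epsilon$ at the end of the stage. Clearly (5.3) holds at $x_1$.

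Suppose that these claims hold up to the current iterate, which is in stage $j$. By (5.1), $F_j=a_j$ there, while $F_i\le a_{j+1}/2-a_i<0$ for $i\ge j+2$. Thus the driver has value $a_j$, and its driving vector is a quasi-subgradient. Any positive constraint value is at most $a_{j+1}$ and is attained by a piece $F_i$ with $i\le j+1$.

The step moves $\theta'(w)$ by at most $\sigma a_{j+1}$, in the direction of $\theta'(w_0)$ if $w\ne w_0$. Since $\psi$ is increasing and $(1/\sigma)$-Lipschitz, the second inequality in (5.3) is preserved.

In one step of stage $j$, the idle vectors move $\xi$ by at most $2\sigma Aa_{j+1}^2=2\sigma A\eta a_j$. By (5.2), their total contribution over all stages so far is at most $4mQ\sigma A\eta=\epsilon/2$.

Each driving vector moves $\xi$ in the direction $\xi_j-\xi_{j-1}$ by an amount in $[\underline v\mu a_j,\sigma a_j]$. Since
$$\tfrac12pT_j\,\underline v\mu a_j\ge\tfrac12pQ\underline v\mu>\|\xi_j-\xi_{j-1}\|,$$
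the driving displacement reaches the full segment length before the stage ends. It overshoots by at most $\sigma a_j$. All overshoots together are at most $m\sigma a_m\le\epsilon/2$.

Consequently, the new $\xi$ is within $\epsilon$ of a point of $[\xi_{j-1},\xi_j]$, and this point is $\xi_j$ at the end of the stage. This completes the induction.

After stage $m-1$, (5.1) gives $F_m(x_N)=a_m$. Hence, on $E$,
$$\mathcal R(x_N)\ge pa_m^2=p\eta^2\Big(\frac{2Q}{\eta N}\Big)^{2^{2-m}}.$$
This is the required bound. □

### 5.2. Construction of relays

**Lemma 5.1.** *For the energy, there is a relay of length $m$ in $\mathbb R^{m+1}$.*

*Proof.* Here $\psi$ is the identity. Let $s:=\sqrt{2\Delta}$, $z:=0$, $\xi_0:=se_1$, and
$$\xi_j:=\xi_{j-1}+3^{-j}s(e_{j+1}-e_j),\qquad\ell_j(u):=u_j-u_{j+1}-\tfrac12\,3^{-j}s.$$
Condition (a) is clear. On $\Gamma_j$ we have $u_j-u_{j+1}\ge3^{1-j}s-2\cdot3^{-j}s=3^{-j}s$, which gives (b). At $z$ and on $\Gamma_i$ for $i\le j-2$, we have $u_j=u_{j+1}=0$, which gives (c). □

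Near the boundary of $C$, a long dual displacement can cause almost no primal motion. This allows a relay to visit every vertex of a cube.

**Lemma 5.2.** *For every boundary kernel and every $q\ge2$, there is a relay of length $m=2^q-1$ in $\mathbb R^{2q+1}$.*

*Proof.* After a translation and possibly a reflection, the left endpoint of $J$ is $0$ and $\theta(0)<\infty$. For small $t>0$, we have $\theta(t)-\theta(0)\le t\theta'(t)\le0$. Thus $t\theta'(t)\to0$ and $D_\theta(0,t)\to0$ as $t\downarrow0$.

For fixed $c>0$ and $\rho\in(0,1)$, it follows that $\theta'(b)-c/b<\theta'(\rho b)$ when $b$ is small. Hence
$$\lim_{b\downarrow0}\frac{\psi(\theta'(b)-c/b)}b=0\qquad(c>0).\tag{5.4}$$

*Step 1. A path through the cube.* Let $s_0,\dots,s_m$ be a Gray code, that is, an ordering of $\{0,1\}^q$ in which consecutive vectors differ in one coordinate. Put $\chi_j:=(s_j,\mathbf 1-s_j)\in\{0,1\}^{2q}$. From $\chi_{j-1}$ to $\chi_j$, one coordinate $t_j$ rises and one falls. Call each other coordinate *on* or *off* at step $j$, according as it equals $1$ or $0$.

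If $i\le j-2$, the cube edges $[s_{i-1},s_i]$ and $[s_{j-1},s_j]$ are disjoint. Being products of intervals, they have a coordinate that is constant on each, with different values. Therefore
$$\text{some coordinate is on at step $i$ and off at step $j$.}\tag{5.5}$$

Define $\pi_j:=\mathbf 1-\chi_j-\frac12e_{t_{j+1}}$ for $j<m$, and $\pi_m:=\mathbf 1-\chi_m$. The entries of $\pi_j$ are $0$ where $\chi_j$ equals $1$, and lie in $\{\frac12,1\}$ elsewhere. The vector $c_j:=\pi_j-8\pi_{j-1}$ has the following entries.

| Coordinate at step $j$ | on | rising | falling | off |
|---|---|---|---|---|
| Entry of $c_j$ | $0$ | $-4$ | in $[\frac12,1]$ | in $[-8,-7]$ |

*Step 2. The relay.* Write points of $\mathbb R^{2q+1}$ as $(u_0,u)$ with $u\in\mathbb R^{2q}$. For positive numbers $b_0,\epsilon,b$, set $z:=0$ and
$$\xi_j:=\Big(\theta'(b_0)-\frac{\epsilon j}{b_0},\ \ \theta'(b)\mathbf 1-\frac{\epsilon}{8^jb}\pi_j\Big),\qquad\ell_j(u_0,u):=8^j\Big(\frac{u_0}{b_0}-1\Big)+\frac{\langle c_j,u\rangle}b+5.$$
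Then $\xi_{j-1}-\xi_j=\epsilon8^{-j}\nabla\ell_j$, so (a) holds. Also $\ell_j(z)=5-8^j<0$.

On $\Gamma_j$ we have $0<u_t\le b$ for all $t\ge1$, with equality if $t$ is on at step $j$. If $t$ is off at step $j$, then $u_t\le\psi(\theta'(b)-\epsilon8^{-m}/(2b))$. Choose the parameters in the following order.

1. Choose $b_0\in\operatorname{int}J$ with $(2q+1)D_\theta(0,b_0)\le\Delta$.
2. Choose $\epsilon$ so small that $8^m|u_0/b_0-1|\le\frac14$ on every $\Gamma_j$.
3. Using (5.4), choose $b\le b_0$ so small that, for every $j$, the off coordinates satisfy $u_t\le b/(32q)$ on $\Gamma_j$.

All coordinates of $\psi(\xi_0)$ lie in $(0,b_0]$, so $D(z,\psi(\xi_0))\le\Delta$. There are $q-1$ off coordinates at each step, so the table gives
$$\ell_j\ge-\tfrac14-4-\tfrac14+5>0\quad\text{on }\Gamma_j.$$
For $i\le j-2$, (5.5) and the table give
$$\ell_j\le\tfrac14-7+1+5<0\quad\text{on }\Gamma_i.$$
Thus (b) and (c) hold. □

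### 5.3. The optimal exponents

**Theorem 5.2.** *For all $\beta,\mu\in(0,1]$, $\underline v\in(0,\sigma]$ and $\Delta>0$, the exponent of Definition 3.1 satisfies the following bounds.*

(i) *For the energy and $n\ge4$,*
$$n-4\le\log_2\frac1{\alpha_n(\theta)}\le10^4n+1.$$

(ii) *For every boundary kernel and $n\ge6$,*
$$2^{\lfloor n/2\rfloor-1}-3\le\log_2\frac1{\alpha_n(\theta)}\le(15n)^{3n}+1.$$

*Proof.* The right-hand inequalities follow from Theorem 4.1. By Theorem 5.1, applied with one uniformly sampled index per step, a relay of length $m\ge2$ in $\mathbb R^{n-1}$ implies $\alpha_n(\theta)\le2^{2-m}$. For (i), use Lemma 5.1 with $m=n-2$. For (ii), use Lemma 5.2 with $q=\lfloor n/2\rfloor-1$. □

**Remark 5.1.** (i) In dimension $20$, every boundary kernel has $\alpha_{20}(\theta)\le2^{-509}$. By Lemma 4.1(i), an iterate chosen uniformly from the first $N$ still has expected squared residual at most $B/N$, for every kernel and dimension.

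(ii) For the last two kernels in Example 2.1, the examples also work with $V=[0,1]^n$. Choose $b_0$, $w_0$ and any appended coordinate in $(0,1)$, and take $\epsilon$ small in (5.1). For large $N$, the iterates then stay in $(0,1)^n$ on the event $E$. Thus Theorem 5.2(ii) applies to the usual Kullback–Leibler projection on the unit cube.

**Remark 5.2.** The examples depend on $N$, so they limit uniform guarantees and do not describe the asymptotics of one fixed problem. Their quasi-subgradients depend on the iteration counter and on past samples. If both constraints are used at every step with fixed weights, the run is deterministic and $x_1,\dots,x_N$ are distinct by (4.2). In that case the selection can be written as a function of the current point.

We have not proved these lower bounds for constraints whose unit quasi-subgradients are unique. Nonseparable kernels, and the gap between $2^{\Omega(n)}$ and $2^{O(n\log n)}$ in Theorem 5.2(ii), are also not resolved here.
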